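# Removing Error Amplification from Projected Linear Equations by Enlarging the Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution of a projected linear equation can be much farther from the true solution than the best vector of the approximation subspace. We determine how many basis vectors must be added to remove this loss. Let $I-A$ be any invertible matrix, with condition number $\kappa$ in the projection norm. We show that every $k$-dimensional subspace lies in a subspace of dimension $O(k\delta^{-2}\log 2\kappa)$ on which the error is at most $1/\sqrt{1-\delta^2}$ times the smallest possible, for all right-hand sides at once. No contraction, symmetry or definiteness is assumed, and the bound does not involve the size of the system. We prove a matching lower bound, which holds already for on-policy evaluation in Markov decision processes (MDP). For temporal difference methods, the errors caused by a long horizon and by off-policy sampling can thus be removed at only a logarithmic cost in the number of features.

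## 1 Introduction

Let $A$ be a real $n\times n$ matrix such that $L=I-A$ is invertible. Let $\Pi_S$ be the projection on a subspace $S$ of dimension $k\ge1$, orthogonal with respect to a Euclidean norm $\|\cdot\|_\xi$ with positive weights $\xi$. We compare the solutions $x^*$ and $\bar x$ of

$$x=Ax+b,\qquad x=\Pi_S(Ax+b). \tag{1}$$

The second equation is the Galerkin approximation of the first. It is also the equation that temporal difference (TD) methods solve in MDP. Its *amplification ratio* $\beta(S)$ is the smallest constant such that

$$\|x^*-\bar x\|_\xi\le\beta(S)\,\|x^*-\Pi_Sx^*\|_\xi\qquad\text{for all } b. \tag{2}$$

We set $\beta(S)=\infty$ if the projected equation is singular.

When $\|A\|_\xi\le\alpha<1$, the analysis of Tsitsiklis and Van Roy [16] gives

$$\beta(S)\le\frac1{\sqrt{1-\alpha^2}}. \tag{3}$$

This bound grows without limit as $\alpha\to1$. Without contraction, as in off-policy evaluation, $\beta(S)$ can be arbitrarily large for a fixed discount factor [10].

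Yu and Bertsekas [17] expressed $\beta(S)$ exactly through $k\times k$ matrices, with or without contraction. Scherrer [15] interpreted it as the norm of an oblique projection. Mou, Pananjady and Wainwright [11] and Amortila, Jiang and Szepesvári [1] showed that, in their sampling models, no estimator can avoid factors of this kind.

In all these results the subspace is fixed. At the end of [17], Yu and Bertsekas left open how one might change it so as to improve both factors on the right side of (2). Adding basis vectors can only reduce the distance from $x^*$ to the subspace, but it can increase the amplification ratio. We therefore ask:

*How large must a subspace $\widehat S\supset S$ be, if $\beta(\widehat S)$ is to be close to 1?*

We answer this question up to an absolute constant. Let $\kappa$ be the condition number of $L$. To obtain (3) with a prescribed $\delta\le1/\sqrt2$ in place of $\alpha$, a dimension of order

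$$\frac{k\log 2\kappa}{\delta^2} \tag{4}$$

is always sufficient, and in the worst case it is necessary. The projection norm and the form of the equation stay the same, and $\widehat S$ does not depend on $b$.

Earlier ways of changing the subspace give different guarantees. Bellman error and Krylov features [12, 13] are fitted to one vector $b$. Ghosh and Bellemare [8] derive stability of off-policy TD from exact or approximate invariance of the subspace, but they do not bound the dimension needed to retain prescribed features. Supremizer enrichment [14] stabilizes saddle point systems by using their special structure. Finally, one can recover $\Pi_Sx^*$ exactly with the separate test space $(L^*)^{-1}S$ [7, 15]. Adding this test space to $S$ does not answer our question, because the added vectors need test vectors of their own.

The closest mathematical antecedents are in operator theory. For normal $L$, the bound (4) follows by partitioning the spectrum, as in Berg [3]. For general operators on Hilbert space, Halmos [9] studied whether every finite-dimensional subspace lies in finite-dimensional subspaces that are arbitrarily close to invariant. Apostol, Foiaş and Voiculescu [2] showed that the only obstruction is a Fredholm index. Their theorem gives no dimension estimate, and we do not use it. Our result is a quantitative counterpart for matrices, with invariance measured in a relative sense.

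Section 2 contains the main theorems and their proofs. Section 3 applies them to MDP and to general linear systems.

## 2 Main Results

From now on, norms, adjoints $(\cdot)^*$, singular values and orthogonality all refer to $\xi$, and we drop the subscript. Rescaling the coordinates reduces this to the standard Euclidean case. We write $\kappa(L)=\|L\|\|L^{-1}\|$, and logarithms are natural.

**Theorem 1.** *Let $L=I-A$ be invertible, let $\dim S=k$, and let $0<\delta\le1/\sqrt2$. There is a subspace $\widehat S$ with $S\subset\widehat S\subset\mathbb R^n$ and*

$$\dim\widehat S\le\frac{288\,k\log\big(6\kappa(L)\big)}{\delta^2} \tag{5}$$

*such that, for every $b$, the equation $x=\Pi_{\widehat S}(Ax+b)$ has a unique solution $\hat x$, and*

$$\|x^*-\hat x\|\le\frac1{\sqrt{1-\delta^2}}\,\|x^*-\Pi_{\widehat S}x^*\|. \tag{6}$$

Note that (6) compares $\hat x$ with the best vector of the *enlarged* subspace.

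We construct $\widehat S$ by starting from the whole space and deleting directions. Each deleted direction is orthogonal to $S$ and comes from an approximate eigenvector of the current projected problem. The difficulty is that the residuals of these approximate eigenvectors could accumulate. We avoid this by choosing each residual orthogonal to the earlier ones. A counting inequality (Lemma 2) shows that such a choice remains possible until a quarter of the dimensions are gone. We then repeat the procedure in the smaller space, and the losses of the successive rounds form a geometric series.

The next theorem shows that (5) has the right joint dependence on $k$, $\delta$ and $\kappa$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $k\ge1$, $0<\delta\le1/\sqrt2$ and $0.9\le\alpha<1$, there are a doubly stochastic matrix $P$ with positive entries and a $k$-dimensional subspace $S$ such that, for $A=\alpha P$ and uniform $\xi$, every $\widehat S\supset S$ with $\beta(\widehat S)\le1/\sqrt{1-\delta^2}$ satisfies*

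$$\dim\widehat S\ge\frac{c\,k}{\delta^2}\log\frac1{1-\alpha}. \tag{7}$$

Here $\xi$ is the invariant distribution and $\kappa(L)\le2/(1-\alpha)$, so (7) matches (5). The idea is to place about $\delta^{-2}$ well separated eigenvalues, each of multiplicity $k$, at each of about $\log\frac1{1-\alpha}$ scales. We choose $S$ so that $\widehat S$ must capture a fixed fraction of the eigenvectors at every scale.

### 2.1 Proof of the Upper Bound

For a subspace $U$, let $L_U:U\to U$ be the restriction of $\Pi_UL$ to $U$. The projected equation on $U$ is $L_Ux=\Pi_Ub$. We write $\beta_L(U)$ when the operator needs to be specified.

For subspaces of equal dimension, define the gap

$$\gamma(U,V)=\max\{\operatorname{dist}(u,V):u\in U,\ \|u\|\le1\}.$$

It is standard that $\gamma(U,V)=\|\Pi_U-\Pi_V\|$. Hence the gap is symmetric, and it is unchanged by taking orthogonal complements or by complexification.

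We need three lemmas. Part (a) of the first is the geometric form of the known formula for $\beta$ [15, 17].

**Lemma 1.** *Let $U\ne\{0\}$ and $\gamma=\gamma(U,L^*U)$.*

*(a) We have $\gamma=\gamma(U^\perp,L^{-1}U^\perp)$ and*

$$\beta_L(U)=\frac1{\sqrt{1-\gamma^2}}=\sup_{0\ne u\in U}\frac{\|L^*u\|}{\|L_U^*u\|}. \tag{8}$$

*(b) If $\beta_L(U)<\infty$, then $\kappa(L_U)\le\beta_L(U)\kappa(L)$, and $\beta_L(W)\le\beta_L(U)\,\beta_{L_U}(W)$ for every nonzero subspace $W\subset U$.*

*Proof.* The first assertion holds because $(L^*U)^\perp=L^{-1}U^\perp$. Since $L_U^*u=\Pi_UL^*u$, the last two expressions in (8) agree. They are finite exactly when $L_U$ is invertible.

In that case the error $v=x^*-\bar x$ lies in $L^{-1}U^\perp$. Every $v$ in this space occurs as an error, since $b=Lv$ gives $\bar x=0$. As $x^*-\Pi_Ux^*=\Pi_{U^\perp}v$, the first equality in (8) follows.

For (b), Eq. (8) gives $\|L_U^{-1}\|\le\beta_L(U)\|L^{-1}\|$, and clearly $\|L_U\|\le\|L\|$. For $w\in W$, two applications of (8) give $\|L^*w\|\le\beta_L(U)\beta_{L_U}(W)\|L_W^*w\|$. $\square$

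The second lemma is the main step. It counts approximate eigenvectors whose residuals lie in a prescribed subspace. Its proof regularizes the inverse through the singular values, a device familiar from Brown's spectral measure [6].

**Lemma 2.** *Let $T$ be an invertible operator on $\mathbb C^p$, let $F$ be a subspace of dimension $r$, and let $0<\epsilon\le1/2$. Let $d(z)$ be the number of singular values of $(I-zT)^{-1}\Pi_F$ that are at least $1/\epsilon$. Draw $z$ from the annulus*

$$\Omega=\Big\{z:\ \frac1{2\|T\|}\le|z|\le\frac32\|T^{-1}\|\Big\}$$

*with density proportional to $|z|^{-2}$. Then*

$$\mathbb E\,d(z)\ge\frac{\epsilon^2r^2}{4p\log\big(3\kappa(T)\big)}. \tag{9}$$

*Proof.* For $\tau\ge1$, put

$$D=\Pi_F+\tau(I-\Pi_F),\qquad K(z)=D(I-zT),\qquad \dot K=-DT.$$

Let $d_\tau(z)$ be the number of singular values of $K(z)$ smaller than $\epsilon$. We first prove (9) for $d_\tau$.

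Define the continuously differentiable functions

$$h(t)=\begin{cases}2\epsilon^{-2}-t\epsilon^{-4},&t\le\epsilon^2,\\ 1/t,&t\ge\epsilon^2,\end{cases}\qquad g(t)=t\,h(t)=1-(1-t/\epsilon^2)_+^2,$$

and set $J(z)=h(K^*K)K^*$. On the boundary of $\Omega$ and outside $\Omega$, all singular values of $I-zT$ are at least $1/2$. The same is then true of $K$, so $J=K^{-1}$ there.

We compute $\bar\partial J$, where $\bar\partial=\partial/\partial\bar z$. At a given point take a singular value decomposition $Kv_a=\sigma_au_a$, $a=1,\dots,p$. Write $h[s,t]$ for the divided difference, with $h[t,t]$ equal to the derivative. The Daleckii–Krein formula [4, Theorem V.3.3] says that the derivative of $h$ at a Hermitian matrix acts, in an eigenbasis, as entrywise multiplication by the divided differences of $h$ at the eigenvalues. Since $\bar\partial(K^*K)=\dot K^*K$, we obtain

$$v_a^*(\bar\partial J)u_b=\big(h[\sigma_a^2,\sigma_b^2]\,\sigma_b^2+h(\sigma_a^2)\big)\,\overline{u_b^*\dot Kv_a}=c_{ab}\,\overline{u_b^*\dot Kv_a},$$

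where $c_{ab}=g[\sigma_a^2,\sigma_b^2]$. The formula for $g$ shows that

$$0\le c_{ab}\le\epsilon^{-2}\big(\mathbf 1_{\{\sigma_a<\epsilon\}}+\mathbf 1_{\{\sigma_b<\epsilon\}}\big).$$

Consequently

$$\langle X,Y\rangle_z=\sum_{a,b}c_{ab}\,(u_b^*Xv_a)\,\overline{(u_b^*Yv_a)}$$

is a positive semidefinite form on matrices. Since both singular bases are orthonormal,

$$\bar\partial\operatorname{tr}(XJ)=\langle X,\dot K\rangle_z\ \text{ for constant }X,\qquad \langle I,I\rangle_z\le\frac{2d_\tau(z)}{\epsilon^2}. \tag{10}$$

We now apply Green's formula $\frac1\pi\int_\Omega\bar\partial f=\frac1{2\pi i}\oint_{\partial\Omega}f\,dz$ twice. Integrals over $\Omega$ are with respect to area.

First take $f=\operatorname{tr}(\dot KJ)$. On the boundary this is the logarithmic derivative of $\det K$, whose $p$ zeros all lie in $\Omega$. Thus

$$\frac1\pi\int_\Omega\langle\dot K,\dot K\rangle_z=p. \tag{11}$$

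Next take $f=z^{-1}\operatorname{tr}J$. The outer circle contributes nothing, because $z^{-1}\operatorname{tr}K^{-1}$ is holomorphic outside it and is $O(|z|^{-2})$ at infinity. Within the inner circle, the only pole of this function is at $0$, with residue $\operatorname{tr}D^{-1}\ge r$. Thus

$$\Big|\frac1\pi\int_\Omega\frac{\langle I,\dot K\rangle_z}{z}\Big|\ge r. \tag{12}$$

Apply the Cauchy–Schwarz inequality to (12), first for the form and then for the integral. By (10), (11) and $\int_\Omega|z|^{-2}=2\pi\log(3\kappa(T))$,

$$r^2\le\frac p\pi\int_\Omega\frac{2d_\tau(z)}{\epsilon^2|z|^2}=\frac{4p\log(3\kappa(T))}{\epsilon^2}\,\mathbb E\,d_\tau(z).$$

Finally let $\tau\to\infty$. Except at finitely many $z$, we have $K(z)^{-1}\to(I-zT)^{-1}\Pi_F$, and hence $\limsup d_\tau(z)\le d(z)$. Since $d_\tau\le p$, the reverse Fatou inequality gives (9). $\square$

The third lemma carries out one round of deletions.

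**Lemma 3.** *Let $L$ be invertible on a real Euclidean space of dimension $n$, and let $\dim S=k\ge1$. Suppose that*

$$\Lambda\ge\log\big(3\sqrt2\,\kappa(L)\big),\qquad \eta^2=\frac{72k\Lambda}{n}\le\frac12.$$

*Then there is a subspace $U\supset S$ with $\dim U\le3n/4$ and $\beta_L(U)\le1/\sqrt{1-\eta^2}$.*

*Proof.* Starting from $V=\{0\}$, we build a subspace $V\perp S$ and a linear map $Y$ from $V$ into the whole space such that

$$\|Y\|\le\eta,\qquad v-Yv\in L^{-1}V\quad\text{for all }v\in V. \tag{13}$$

These conditions imply $\gamma(V,L^{-1}V)\le\eta$. By Lemma 1, the subspace $U=V^\perp$ then satisfies $\beta_L(U)\le1/\sqrt{1-\eta^2}\le\sqrt2$. It therefore suffices to show that $V$ can be extended whenever $j=\dim V<n/4$.

Let $T=L_U^{-1}$ and $F=U\cap(YV)^\perp$. Lemma 1 gives $\kappa(T)\le\sqrt2\,\kappa(L)$. With $p=\dim U$ and $r=\dim F$, we have

$$\frac{r^2}p\ge\frac{(n-2j)^2}{n-j}\ge\frac n3.$$

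Apply Lemma 2 to the complexifications of $T$ and $F$, with $\epsilon^2=\eta^2/2$. It gives

$$\mathbb E\,d(z)\ge\frac{\eta^2n}{24\Lambda}=3k\ge k+2. \tag{14}$$

Choose $z$ with $d(z)\ge k+2$. The right singular vectors counted by $d(z)$ lie in $F+iF$. Applying $(I-zT)^{-1}$ to their span yields a complex subspace $W\subset U+iU$, of dimension at least $k+2$, such that

$$w-zTw\in F+iF,\qquad\|w-zTw\|\le\epsilon\|w\|\qquad\text{for all }w\in W. \tag{15}$$

The vectors of $W$ orthogonal to $S$ form a complex subspace of dimension at least two. Every complex quadratic form on such a subspace has a nontrivial zero. We use the complex bilinear extension of the inner product, whose quadratic form is

$$w_1+iw_2\longmapsto\|w_1\|^2-\|w_2\|^2+2i\langle w_1,w_2\rangle.$$

After scaling, we obtain $w=w_1+iw_2\in W$ with $w_1,w_2$ real, orthonormal, and orthogonal to both $S$ and $V$.

Write $w-zTw=y_1+iy_2$ with $y_1,y_2\in F$. Let $V_+=V\oplus\operatorname{span}\{w_1,w_2\}$, and extend $Y$ by setting $Yw_l=y_l$ for $l=1,2$. We check (13) for $V_+$.

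By (15), $\|y_1\|^2+\|y_2\|^2\le2\epsilon^2=\eta^2$, so $Y$ has norm at most $\eta$ on the new plane. This plane is orthogonal to $V$, and its image is orthogonal to $YV$. Hence $\|Y\|\le\eta$ on $V_+$.

Each $w_l-y_l$ is a real linear combination of $Tw_1$ and $Tw_2$. By the definition of $T$, we have $LTw_l-w_l\in V$, so $Tw_l\in L^{-1}V_+$. This proves the second condition in (13). $\square$

*Proof of Theorem 1.* Put $\Lambda=\log(6\kappa(L))$ and $m=288k\Lambda/\delta^2$. Start from $U_0=\mathbb R^n$. As long as $n_j=\dim U_j>m$, apply Lemma 3 to $L_{U_j}$ with $\eta_j^2=72k\Lambda/n_j$, and call the resulting subspace $U_{j+1}$.

We verify by induction that the lemma applies. The dimensions $n_j$ used so far all exceed $m$, and each is at most $3/4$ of its predecessor. Therefore

$$\sum_j\eta_j^2\le\frac{72k\Lambda}m\sum_{l\ge0}\Big(\frac34\Big)^l=\delta^2\le\frac12.$$

By Lemma 1(b),

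$$\beta_L(U_j)^{-2}\ge\prod_{l<j}(1-\eta_l^2)\ge1-\delta^2. \tag{16}$$

It follows that $\kappa(L_{U_j})\le\sqrt2\,\kappa(L)$, and so $\Lambda\ge\log(3\sqrt2\,\kappa(L_{U_j}))$, as required.

The procedure ends with a subspace $\widehat S\supset S$ of dimension at most $m$ that satisfies (16). This is (6). $\square$

### 2.2 Proof of the Lower Bound

We need two more lemmas. The first lets us examine one scale of the spectrum at a time.

**Lemma 4.** *Suppose that $\|A\|\le1$ and $L=I-A$ is invertible. For $s>0$, let $N_s=L^*(L^*+sI)^{-1}$. Then $\gamma(U,N_sU)\le\gamma(U,L^*U)$ for every subspace $U$.*

*Proof.* Given $v\in U$, write $v=L^*u+y$ with $u\in U$ and $\|y\|\le\gamma(U,L^*U)\|v\|$. Then $v+su\in U$, and

$$N_s(v+su)=L^*u+N_sy=v-s(L^*+sI)^{-1}y.$$

Since $\|A\|\le1$, we have $\|s(L^*+sI)^{-1}\|\le1$. $\square$

The second is a perturbation estimate whose constant does not depend on the number of spectral clusters. It uses the Fourier method of Bhatia, Davis and McIntosh [5].

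**Lemma 5.** *There is an absolute constant $c_0>0$ for which the following holds. Let $N$ be a normal matrix whose spectrum is partitioned into sets at mutual distance at least $\Delta$, with spectral projections $E_j$. Let $\Pi$ be an orthogonal projection with $\|(I-\Pi)N\Pi\|\le c_0\Delta$. Then some orthogonal projection $\Pi^\circ$ commutes with every $E_j$ and satisfies $\|\Pi-\Pi^\circ\|\le1/20$.*

*Proof.* There is a function $f\in L^1(\mathbb C)$ with

$$\int f(\zeta)e^{i\operatorname{Re}(\bar\zeta z)}\,d^2\zeta=\frac1z\qquad\text{for }|z|\ge1.$$

Indeed, take a smooth $\rho$, compactly supported away from $0$, with $\sum_{j\ge0}\rho(2^{-j}z)=1$ for $|z|\ge1$. The inverse Fourier transforms of $\rho(2^{-j}z)/z$ have $L^1$ norms proportional to $2^{-j}$, and we let $f$ be their sum. Put $c_0=\min\{1/3,\ 1/(60\|f\|_1)\}$.

Let $\mathcal E(X)=\sum_jE_jXE_j$, so that $\|\mathcal E(X)\|\le\|X\|$. For $X$ with $\mathcal E(X)=0$, define

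$$\mathcal J(X)=\frac1\Delta\int f(\zeta)\,Q_\zeta XQ_\zeta^*\,d^2\zeta,\qquad Q_\zeta=\exp\big(i\operatorname{Re}(\bar\zeta N)/\Delta\big).$$

The matrices $Q_\zeta$ are unitary. Working in an eigenbasis of $N$, we find

$$N\mathcal J(X)-\mathcal J(X)N=X,\qquad\mathcal E(\mathcal J(X))=0,\qquad\|\mathcal J(X)\|\le\frac{\|f\|_1}{\Delta}\|X\|.$$

Let $H=-(I-\Pi)N\Pi$. The range of $\Pi$ is invariant under $N+H$. For $Z$ with $\mathcal E(Z)=0$ and $\|Z\|\le1/20$, set

$$D=\mathcal E(H+HZ),\qquad X=D+ZD-H-HZ.$$

Then $\mathcal E(X)=0$ and $\|X\|\le3\|H\|$. Thus $Z\mapsto\mathcal J(X)$ maps this compact convex set of matrices continuously into itself. At a fixed point, which exists by Brouwer's theorem,

$$(N+H)(I+Z)=(I+Z)(N+D).$$

Since $N$ is normal and $\|D\|<\Delta/2$, the diagonal blocks of $N+D$ have disjoint spectra. Each $E_j$ is therefore a polynomial in $N+D$. The subspace $(I+Z)^{-1}\operatorname{range}\Pi$ is invariant under $N+D$, and hence under every $E_j$. Its gap from the range of $\Pi$ is at most $\|Z\|$. Let $\Pi^\circ$ be the orthogonal projection on it. $\square$

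*Proof of Theorem 2.* We first construct the chain. Put

$$a=1-\alpha^2,\qquad\Gamma=10^5,\qquad q=\max\{1,\lfloor c_0/(26\delta)\rfloor\}.$$

Define a set of scales and a grid by

$$\Sigma=\{\Gamma^{-j}/4:j=0,1,\dots\}\cap[a,1],\qquad G=\{3+j/q\pm i\,j'/q:1\le j,j'\le q\}.$$

Then $|G|=2q^2$, $q\ge c_0/(52\delta)$, and $|\Sigma|\ge c_1\log\frac1{1-\alpha}$ for an absolute constant $c_1>0$.

For $s\in\Sigma$ and $\mu\in G$, the number $\zeta=(s\mu-a)/\alpha^2$ satisfies $0<\operatorname{Re}\zeta\le3/2$ and $|\operatorname{Im}\zeta|\le\frac12\operatorname{Re}\zeta$. So $1-\zeta$ is a convex combination of the three cube roots of unity. The coefficients of this combination define a $3\times3$ stochastic circulant matrix with eigenvalues $1$, $1-\zeta$ and $1-\bar\zeta$.

Let $P_0$ be block diagonal, with $k$ copies of this matrix for each $s$ and each conjugate pair in $G$. With $e$ the vector of ones and $n$ the order of $P_0$, set

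$$P=\alpha P_0+(1-\alpha)\,ee^{\mathsf T}/n.$$

This matrix is normal and doubly stochastic, and its entries are positive.

The eigenvalues of $L^*$ are the numbers $s\mu$, each of multiplicity $k$, together with some numbers in $(0,a]$. Choose orthonormal eigenvectors $f_{s,\mu,l}$, $l=1,\dots,k$, for $s\mu$, with $f_{s,\bar\mu,l}=\overline{f_{s,\mu,l}}$. Define the real vectors

$$\psi_{s,l}=|G|^{-1/2}\sum_{\mu\in G}f_{s,\mu,l},\qquad\phi_l=\sum_{s\in\Sigma}s^{-1/2}\psi_{s,l},$$

and let $S=\operatorname{span}\{\phi_1,\dots,\phi_k\}$.

Suppose now that $\widehat S\supset S$ and $\beta(\widehat S)\le1/\sqrt{1-\delta^2}$, and write $\Pi=\Pi_{\widehat S}$. We will show that

$$\sum_{\mu\in G}\|\Pi f_{s,\mu,l}\|^2\ge\frac{q^2}4\qquad\text{for all }s\text{ and }l. \tag{17}$$

Summing (17) gives $\dim\widehat S=\operatorname{tr}\Pi\ge k|\Sigma|q^2/4$, which proves the theorem.

Fix $s$ and $l$. By Lemmas 1 and 4,

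$$\gamma(\widehat S,N_s\widehat S)\le\delta. \tag{18}$$

An eigenvalue $t$ of $L^*$ corresponds to the eigenvalue $\nu(t/s)$ of $N_s$, where $\nu(\mu)=\mu/(1+\mu)$. We have $|\nu(\mu)|\le\min\{1,|\mu|\}$ in the right half-plane. On $G$ we have $|\mu|\le5$ and $|\nu(\mu)|\ge3/4$.

Write $s^{1/2}N_s\phi_l=u+y$ with $u=N_s\psi_{s,l}$. Then $3/4\le\|u\|\le1$, $y\perp u$, and

$$\|y\|^2\le\sum_{s'>s}\frac s{s'}+25\sum_{s'<s}\frac{s'}s\le\frac{26}{\Gamma-1}<(0.02)^2,$$

where $s'$ ranges over $\Sigma$. Since $u+y\in N_s\widehat S$, Eq. (18) yields

$$\|\Pi u\|\ge\frac{\|u+y\|}{\sqrt2}-\|y\|\ge\frac3{4\sqrt2}-0.02>\frac12. \tag{19}$$

If $q=1$, then (17) follows from (19) and the Cauchy–Schwarz inequality.

If $q\ge2$, partition the spectrum of $N_s$ into the singletons $\{\nu(\mu)\}$, $\mu\in G$, and one set containing all the other eigenvalues. For $\mu\in G$ we have $4\le|1+\mu|\le\sqrt{26}$. Every other eigenvalue is $\nu(\mu')$ with $|\mu'|\le1$ or $|\mu'|\ge3\Gamma$. Since $\nu(\mu)=1-1/(1+\mu)$, the sets are at mutual distance at least $\Delta=1/(26q)$.

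By (18) and $\|N_s\|\le1$, we have $\|(I-\Pi)N_s\Pi\|\le\delta\le c_0\Delta$. Let $\Pi^\circ$ be given by Lemma 5. It has no cross terms between distinct $\mu\in G$, so by (19),

$$\frac14-\frac1{20}\le u^*\Pi^\circ u\le\frac1{|G|}\sum_{\mu\in G}\|\Pi^\circ f_{s,\mu,l}\|^2\le\frac1{20}+\frac1{|G|}\sum_{\mu\in G}\|\Pi f_{s,\mu,l}\|^2.$$

The last sum is thus at least $3|G|/20\ge q^2/4$. This proves (17). $\square$

### 2.3 Comparison with Other Ways of Enlarging the Subspace

One might try to build $\widehat S$ by repeatedly applying $A$ or $A^*$ to $S$. The first example shows that this can increase the amplification ratio.

*Example 1.* Let $A=\alpha P$ with $0<\alpha<1$, where $P^*$ shifts the coordinate vectors $e_0,\dots,e_{n-1}$ cyclically, and let $\xi$ be uniform. The Krylov space $U=\operatorname{span}\{e_0,\dots,e_{m-1}\}$, with $m<n$, satisfies

$$L^*U=\Big\{\sum_{j=0}^mc_je_j:\ c_m=-\sum_{j<m}\alpha^{m-j}c_j\Big\}.$$

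By (8), $\beta(U)^2=1+\alpha^2+\dots+\alpha^{2m}$. Every added vector moves the ratio closer to the worst case (3). $\square$

Although $n$ does not appear in (5), it is essential that $n$ be finite. The second example adapts Halmos's argument for the unilateral shift [9].

*Example 2.* Let the states be infinite sequences $\omega=(\omega_0,\omega_1,\dots)$ of signs, with the uniform product distribution. A transition prepends an independent random sign. Then $(P^*u)(\omega)=u(\omega_1,\omega_2,\dots)$, so $PP^*=I$. For $0<\alpha<1$, the function $\phi=\sum_j\alpha^j\omega_j$ satisfies $P\phi=\alpha\phi$.

Take $A=\alpha P$, and let $U$ be any finite-dimensional subspace containing $\phi$. The compression of $P$ to $U$ has the eigenvalue $\alpha$, and so does its adjoint. Hence some unit vector $u\in U$ satisfies $\Pi_UP^*u=\alpha u$. For $b=P^*u-\alpha u$ we get

$$x^*=P^*u,\qquad\bar x=0,\qquad\|x^*\|=1,\qquad\|x^*-\Pi_Ux^*\|^2=1-\alpha^2.$$

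So *every* finite-dimensional enlargement of $\operatorname{span}\{\phi\}$ attains the worst case (3). $\square$

Any proof of Theorem 1 must therefore use the finiteness of the state space. Ours does so in the count (11) and in the descent from the whole space.

### 2.4 Computing the Enlarged Subspace

The proof of Theorem 1 is a randomized algorithm. At each step we draw $z$ as in Lemma 2 and compute a singular value decomposition, repeating until $d(z)\ge k+2$. Since $d(z)\le p$, Eq. (14) shows that each trial succeeds with probability at least $1/p$. In exact arithmetic, the whole construction takes an expected $O(n^2)$ inversions and singular value decompositions of matrices of order at most $n$.

When $n$ is too large for this, we can start from a dictionary, that is, a subspace $S_0\supset S$ with basis matrix $\Phi_0$. With $\Xi=\operatorname{diag}(\xi)$, let

$$B_0=\Phi_0^{\mathsf T}\Xi\Phi_0,\qquad M_0=\Phi_0^{\mathsf T}\Xi A\Phi_0.$$

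These are the matrices that least squares TD methods estimate by simulation. In an orthonormal basis, $L_{S_0}$ has the matrix $I-B_0^{-1/2}M_0B_0^{-1/2}$. Applying Theorem 1 to this matrix and using Lemma 1(b), we obtain the following.

**Proposition 1.** *Suppose that $\beta(S_0)<\infty$ and $0<\delta\le1/\sqrt2$. From $B_0$, $M_0$ and the coordinates of $S$, one can compute $\widehat S$ with $S\subset\widehat S\subset S_0$ such that*

$$\dim\widehat S\le\frac{288\,k\log\big(6\kappa(L_{S_0})\big)}{\delta^2},\qquad\beta(\widehat S)\le\frac{\beta(S_0)}{\sqrt{1-\delta^2}}.$$

Thus a dictionary can be compressed, keeping any $k$ chosen features, with almost no increase in the amplification ratio. The exact formula for $\beta$ in [17] involves a third matrix, whose estimation calls for backward transitions. The compression does not need that matrix.

## 3 Applications

### 3.1 Policy Evaluation in MDP

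Let $P$ be the transition matrix of a finite irreducible Markov chain with invariant distribution $\pi$, and let $A=\alpha P$. Equation (1) is then the TD(0) equation for the cost vector $b$.

**On-Policy Discounted Problems.** If $\xi=\pi$ and $\alpha<1$, then $\kappa(L)\le2/(1-\alpha)$. Theorem 1 gives (6) with

$$\dim\widehat S\le\frac{288\,k}{\delta^2}\log\frac{12}{1-\alpha},$$

and Theorem 2 shows that this order is optimal. A factor of order $(1-\alpha)^{-1/2}$ in the error is thereby exchanged for a factor of order $\log\frac1{1-\alpha}$ in the number of features.

The same subspace serves TD($\lambda$) for all $\lambda\in[0,1]$. For $0<\lambda<1$, that method replaces $L$ by

$$(I-\lambda A)^{-1}L=\lambda^{-1}L(L+sI)^{-1},\qquad s=(1-\lambda)/\lambda.$$

By Lemmas 1 and 4, this does not increase the amplification ratio. For $\lambda=1$ the ratio is 1.

**Off-Policy Discounted Problems.** Let $\xi$ be arbitrary, and put

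$$C=\frac{\max_i\xi_i/\pi_i}{\min_i\xi_i/\pi_i}.$$

Operator norms for $\xi$ and $\pi$ differ by a factor of at most $\sqrt C$, so $\kappa(L)\le2C/(1-\alpha)$. Hence (6) holds with

$$\dim\widehat S\le\frac{288\,k}{\delta^2}\log\frac{12\,C}{1-\alpha}. \tag{20}$$

This is so even if the projected equation on $S$ is singular. The distribution mismatch enters only through its logarithm, and the states need no reweighting.

The bound (20) concerns the solution of the projected equation, which least squares TD computes directly. The mean TD(0) iteration, in an orthonormal basis, converges for small stepsizes when all eigenvalues of $L_{\widehat S}$ have positive real part. A smaller $\delta$ ensures this too, by an argument similar to that of [8] for almost invariant subspaces.

**Proposition 2.** *If $\delta^2=(1-\alpha^2)/(3C)$ in Theorem 1, then all eigenvalues of $L_{\widehat S}$ have positive real part.*

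*Proof.* Otherwise $L_{\widehat S}^*u=(1-z)u$ for a complex unit vector $u$ and some $z\ne1$ with $\operatorname{Re}z\ge1$. Comparison with the $\pi$-norm gives $\|(zI-A^*)^{-1}\|\le\sqrt C/(|z|-\alpha)$. By (8),

$$\frac{|z|-\alpha}{\sqrt C}\le\|(zI-A^*)u\|=\|(I-\Pi_{\widehat S})L^*u\|\le\frac{\delta\,|z-1|}{\sqrt{1-\delta^2}}.$$

On the other hand,

$$(1-\alpha^2)|z-1|^2\le(1-\alpha^2)(|z|^2-1)\le(|z|-\alpha)^2.$$

Together these give $\delta^2/(1-\delta^2)\ge(1-\alpha^2)/C$, contrary to the choice of $\delta$. $\square$

**Average Cost Problems.** Let $\alpha=1$ and $\xi=\pi$, and suppose that $S$ is orthogonal to the constant vector $e$. The operator $I-P$ is invertible on $e^\perp$; let $\tau$ be the norm of its inverse there. Applying Theorem 1 within $e^\perp$ gives (6) for the differential cost, with $\dim\widehat S\le288k\delta^{-2}\log(12\tau)$. By Lemma 4, the same subspace works for all $\lambda\in[0,1)$.

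### 3.2 General Systems of Linear Equations

Theorem 1 applies to every nonsingular system $Lx=b$, including indefinite and highly nonnormal ones. Suppose that the solutions for some family of right-hand sides all lie within distance $\varepsilon$ of a $k$-dimensional subspace. Taking $\delta^2=1/2$, we obtain a single subspace of dimension at most $576k\log(6\kappa(L))$ on which the ordinary Galerkin method has error at most $\sqrt2\,\varepsilon$ for the entire family. Galerkin approximation thus attains the Kolmogorov width of any solution set, up to a constant factor in the error and a logarithmic factor in the dimension.

We also obtain a quantitative matrix counterpart of the theorem of [2].

**Proposition 3.** *Let $Q$ be a real square matrix with $\|Q\|\le1$, and let $0<\epsilon\le1$. Every $k$-dimensional subspace is contained in a subspace $U$ with*

$$\dim U\le\frac{7500\,k}{\epsilon^2},\qquad\|(I-\Pi_U)Q\Pi_U\|\le\epsilon.$$

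*Proof.* Apply Theorem 1 with $L=2I+Q^*$ and $\delta=\epsilon/3$, noting that $\kappa(L)\le3$. For $u\in U$, Lemma 1 gives $\operatorname{dist}(Qu,U)=\operatorname{dist}(L^*u,U)\le\delta\|L^*u\|\le\epsilon\|u\|$. $\square$

In particular, the almost invariant representations studied in [8] can always be chosen to contain prescribed features, with a dimension bound that does not involve the number of states.

## 4 Discussion

We have shown that the error amplification of a finite projected equation can always be brought arbitrarily close to 1 by enlarging the subspace, and we have found the worst case order of the dimension required. Contraction plays no role in the answer. The worst case over all invertible matrices is already attained, up to a constant, by on-policy discounted problems.

Several questions remain. Our construction needs access to $A$, or to the matrices of a dictionary whose own amplification ratio is acceptable. We have not analyzed its sample complexity, and it does not circumvent the statistical lower bounds of [1, 11]. The enlarged subspace serves all cost vectors, but it depends on the policy. The dimension that Proposition 2 requires for stability is polynomial in $C$ and $1/(1-\alpha)$, and we do not know whether a logarithmic bound holds there too. Finally, we have not determined the best amplification ratio attainable with far fewer than $k\log\kappa$ basis vectors.
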